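# The Worst-Case Price of Truthful Crowdsourcing: Logarithmic in One Shot, Log-Squared in Sequence

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing requester wants to identify one of $K$ labels and values a correct answer at 1. Its workers are risk neutral, and their data are independent given the true label. Each worker's quality, cost, and data are private, and its effort is hidden. We determine how much a truthful, individually rational mechanism must pay in expectation to assign the task in the socially optimal way, in the worst case over priors and over crowds of any size. If the workers are selected in one shot, this price is at most $\frac12\log_2K$, with equality whenever $K$ is a power of two. If they are called sequentially and adaptively, the price is $\Theta(\log^2K)$. The upper bounds are attained by a Groves mechanism that allows negative rewards and uses one reference observation with known, full-rank noise. Peer data can replace the reference at arbitrarily small extra expense when workers have full-rank noise, bounded costs, and informativeness bounded below. The lower bounds hold even when only the costs are private.**

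***Index Terms*—Crowdsourcing, information rent, mechanism design, value of information.**

## I. Introduction

Data crowdsourcing turns many noisy observations into one accurate estimate. To do so economically, a requester has to know which workers are accurate and which are cheap. Usually only the workers know this. They also decide whether to make effort and what data to hand in.

Gong and Shroff [1] showed that quality, effort, and data can be elicited jointly, without ground truth, for a binary task with known costs. They observed that truthfulness costs the requester an *information rent* on top of the workers' costs. They analyzed the resulting loss when the task goes to a single worker, and left private costs as an open problem.

This paper asks how large the rent is when costs are also private and the task can go to any number of workers. Truthfulness itself can be obtained by combining known tools. The difficulty is that every worker must then be paid its marginal contribution, and workers can be complements. For example, with equally good workers on a balanced binary task, the second adds no accuracy while the third does. In other procurement problems, complementarity makes payments grow with the number of suppliers [10], [11]. If that happened here, large crowds would be unaffordable.

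Requesters also often call workers one at a time and stop once they are confident. This can only improve social welfare, but its effect on the rent is less clear.

The main contributions are as follows. All of them assume risk-neutral workers whose data are independent given the true label, and all payments are in expectation.

1) For one-shot assignment, we prove that the socially optimal assignment can be implemented with total reward at most $\frac12\log_2K$, for every prior and every crowd. No mechanism does better in the worst case when $K$ is a power of two. The proof rests on a sharp inequality for Bayes accuracy that extends the edge-isoperimetric inequality of the hypercube to noisy observations.

2) For sequential assignment, we prove that total reward $O(\log^2K)$ always suffices. We also construct crowds on which every truthful, individually rational, socially optimal mechanism pays $\Omega(\log^2K)$. Adaptivity therefore squares the worst-case price, up to constants.

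3) We derive a guarantee on the requester's payoff that does not depend on the number of workers. We also give conditions under which no trusted data are needed.

Section II reviews related work, and Section III gives the model. Section IV identifies the least reward that a socially optimal mechanism can pay, and Section V bounds it. Section VI removes the reference data, and Section VII concludes. Proofs are in the Appendix.

## II. Related Work

### A. Truthful Mechanisms for Data Acquisition

Besides [1], mechanisms for buying information have been designed for hidden effort with known effort technologies [6] and for hiring one expert with a private technology [7]. Braverman and Oshri [7] raise the case of several experts as future work. Hu, Wainwright, and Bates [8] obtain approximately truthful procurement from one selected provider with private cost and quality. Fan, Rotello, and Karimireddy [9] study Vickrey–Clarke–Groves payments in data markets.

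The mechanism in Section IV applies Groves' idea [2], in the team form used for dynamic problems [3], [4]. It replaces ground truth by an unbiased surrogate, as in [1], [5]. Its minimality follows from the usual envelope argument [17]. We claim no novelty for these tools. Our contribution is to determine what such a mechanism pays.

### B. The Marginal Value of Information

Chen and Waggoner [12] study when signals are substitutes. Under the logarithmic score, conditionally independent signals are substitutes [13], so their marginal values sum to at most $\ln K$. Logarithmic market scoring rules have the same bound on their loss [19]. However, the socially optimal assignment is defined by accuracy, for which signals need not be substitutes. Transferring the bound to accuracy by Pinsker's inequality gives $\sqrt{(N\ln K)/2}$ for $N$ workers selected in one shot. We know of no earlier bound on the total reward for this problem that is independent of $N$.

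For identically distributed observations, Le Cam [14] and Mammen [15] bound the value of one more observation, uniformly over bounded decision problems and under dimensionality conditions. Mammen obtains the order $1/N$. Our one-shot inequality concerns accuracy only, but it allows arbitrary heterogeneous observations and has the best possible constant.

## III. Quality-Aware Data Crowdsourcing Framework

### A. Crowdsourcing With Private Quality and Cost

*1) Data Observation:* The true label $X\in\{1,\dots,K\}$, $K\ge2$, has a known prior $\pi$. There are $N$ workers. If worker $i$ makes effort, it obtains data $D_i$ in a finite alphabet, with
$$\Pr(D_i=d\mid X=x)=Q_i(d\mid x).$$
The $D_i$ are independent given $X$. A worker that makes no effort learns nothing. A worker can perform the task at most once, and only after it is called.

*2) Quality and Cost:* The channel $Q_i$ is worker $i$'s *quality*, and $c_i\in[0,\infty)$ is its cost of effort. Both are arbitrary and private. Effort is hidden, and data can be misreported. The workers of [1] correspond to $K=2$, symmetric channels, and known costs.

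*3) Task Assignment:* A *policy* $\sigma$ calls workers and then outputs an estimate $\hat x$. A *one-shot* policy fixes the set of called workers in advance. A *sequential* policy chooses the next worker, or stops, based on the data so far. Either kind may be randomized.

Let $V(\sigma)=\Pr(\hat x=X)$, and let $C(\sigma)$ be the expected cost of the called workers. For the class of policies under consideration, define the optimal social welfare
$$W=\max_\sigma\,[V(\sigma)-C(\sigma)].$$
Let $W_{-i}$ be the same maximum over policies that never call worker $i$. Both maxima are attained by deterministic policies.

*4) Reference Data:* After making its estimate, the requester observes $D_0$, which is independent of the workers' data given $X$. Its channel $Q_0$ is known and has rank $K$, but may be arbitrarily noisy. This is a version of the truthful reference data of [1, Sec. VI]. We remove it in Section VI.

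*5) Payoffs:* A worker's payoff is its reward minus the cost it incurs. The requester's payoff is $\mathbf 1_{\hat x=X}$ minus the total reward. Everyone maximizes expected payoff. As in [1], realized rewards may be negative.

### B. Mechanism Design Objective

A mechanism collects reports $(Q_i',c_i')$, runs a policy, and pays rewards. A worker *behaves truthfully* if it reports its true quality and cost and, when called, makes effort and reports its true data.

*Definition 1:* A mechanism is *truthful* if, for every profile of qualities and costs, truthful behavior by all workers is a Nash equilibrium. It is *individually rational (IR)* if every worker's expected payoff in this equilibrium is nonnegative. It is *socially optimal (SO)* if it always runs a policy that attains $W$ for the reported profile.

*Definition 2:* The *price* $\Pi_{\rm one}(K)$ is the least number with the following property. For every prior and every $N$, some truthful, IR, and SO mechanism for one-shot policies pays at most that total expected reward at every profile. The price $\Pi_{\rm seq}(K)$ is defined in the same way for sequential policies.

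## IV. Truthful Mechanisms for Quality, Cost, Effort, and Data

Since $Q_0$ has rank $K$, there is a function $\mu$ such that
$$\sum_{d}Q_0(d\mid x)\,\mu(\hat x,d)=\mathbf 1_{\hat x=x}\qquad\forall x,\hat x.$$
For a binary symmetric channel, this is the debiased agreement score of [1].

*Definition 3:* The *team mechanism* runs a deterministic policy $\sigma^*$ that is optimal for the reports. It pays each worker $i$
$$r_i=\mu(\hat x,D_0)-\sum_{j\ne i,\ j\text{ called}}c_j'-W_{-i}',$$
where $W'_{-i}$ is $W_{-i}$ computed from the reports.

**Theorem 1:** *Fix either class of policies.*

*(a) The team mechanism is truthful, IR, and SO. Its total expected reward is*
$$P=C(\sigma^*)+\sum_i(W-W_{-i}).\tag{1}$$

*(b) In every truthful, IR, and SO mechanism, worker $i$'s expected payoff is at least $W-W_{-i}$. This holds even if qualities are public, effort and data are verifiable, and $X$ is revealed after the estimate is made.*

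*Remark 1:* Under social optimality, hiding quality, effort, and data thus adds no rent to what private costs already require. The problem reduces to bounding (1). It has $N$ rent terms, each of which can be of constant size.

## V. The Price of Socially Optimal Task Assignment

### A. One-Shot Assignment

For a set $S$ of workers, let $V(S)$ be the accuracy of the Bayes estimate based on their data. Let $\Delta_i=V(S)-V(S\setminus\{i\})$.

**Lemma 1:** *For every prior on $K$ labels and every set $S$ of conditionally independent workers,*
$$\sum_{i\in S}\Delta_i\le\tfrac12\log_2K.$$

**Theorem 2:** *For every $K\ge2$,*
$$\tfrac12\lfloor\log_2K\rfloor\le\Pi_{\rm one}(K)\le\tfrac12\log_2K.$$

*Remark 2:* The worst case for $K=2^m$ is attained by $m$ workers who each know one bit of the label. No crowd of noisy workers, however large, can command more. For a binary task, the total expected reward is at most half the value of a correct answer.

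*Remark 3:* Let the labels be $K$ equally likely vertices of $\{0,1\}^N$, and let worker $i$ observe coordinate $i$. Then $K\Delta_i$ counts the edges in direction $i$ between these vertices. Lemma 1 becomes the classical fact that $K$ vertices of a hypercube span at most $\frac K2\log_2K$ edges [16]. For identical workers, the lemma says that the $N$th worker adds at most $(\log_2K)/(2N)$ to the accuracy.

*Remark 4:* A worker's $\Delta_i$ can be of the order of the square root of its mutual information, so the two cannot be compared linearly, worker by worker. The proof bounds $\Delta_i$ by a multiple of the information plus a signed log-likelihood term. Bayes' rule then sums the signed terms exactly.

### B. Sequential Assignment

Lemma 1 does not apply to sequential policies. Removing a worker changes which other workers are called, and can make the requester spend far more on them. Nevertheless, the price remains independent of $N$.

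**Theorem 3:** *For every $K\ge2$,*
$$\Pi_{\rm seq}(K)\le7\ln^2K+57\ln K.$$

The additional logarithm is necessary.

**Theorem 4:** *For all sufficiently large $K$, with the uniform prior, there is a crowd on which every truthful, IR, and SO sequential mechanism pays total expected reward at least $m(m-17)/8$, where $m=\lfloor\frac18\log_3K\rfloor$. Hence $\Pi_{\rm seq}(K)=\Theta(\log^2K)$.*

*Remark 5:* In the construction, many free workers jointly indicate which of many costly searches to run. Each carries only about $\rho$ nats of information, where $\rho=K^{-\Theta(1)}$, so there is room for $\Theta(\rho^{-1}\log K)$ of them. If one is missing, the chosen search is hopeless with probability about $\rho$.

A hopeless search looks like an unlucky one for $\Theta(\log(1/\rho))$ rounds, and switching earlier wastes the progress already made. Each free worker therefore earns a rent of order $\rho\log(1/\rho)$ rather than $\rho$. The crowd used in the proof is superpolynomially large in $K$.

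### C. Requester's Payoff

A requester that maximizes its own payoff can give up some welfare to reduce the rent. Let $\bar\Pi$ be the upper bound in Theorem 2 or Theorem 3, according to the class of policies.

**Proposition 1:** *For $\alpha\in(0,1]$, run the team mechanism with the reported costs divided by $\alpha$, and multiply its rewards by $\alpha$. This mechanism is truthful and IR. For every policy $\sigma$ in the class, the requester's expected payoff is at least*
$$V(\sigma)-C(\sigma)/\alpha-\alpha\bar\Pi.$$

*Remark 6:* Suppose the requester knows only that some policy reaches accuracy $V_0$ at cost at most $C_0$, where $0<C_0\le\bar\Pi$. Taking $\alpha=\sqrt{C_0/\bar\Pi}$ secures a payoff of $V_0-2\sqrt{\bar\Pi C_0}$. This needs no distribution over qualities or costs, and holds however many workers that policy uses.

## VI. Discussions on Removing the Reference Data

Workers can serve as one another's reference. Let $\mathrm{sc}(p,x)=1-\frac12\|p-\mathbf e_x\|_2^2\in[0,1]$ be the quadratic score of a belief $p$, where $\mathbf e_x$ is the point mass at $x$. Assume that $N\ge2$ and that every admissible quality and cost satisfy three conditions:

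- The channel has rank $K$.
- The cost is at most a known $\bar c$.
- Observing the data raises the best expected quadratic score by at least a known $\theta>0$.

These conditions hold for binary symmetric workers with bounded costs and correct probability at least some $\underline q>1/2$, under a nondegenerate prior. Assume also that a called worker learns nothing from the call beyond the fact that it is called.

**Proposition 2:** *Under these assumptions, for every $\varepsilon\in(0,1)$ there is a truthful and IR mechanism that uses no reference data. It runs $\sigma^*$ with probability $1-\varepsilon$, and otherwise calls every worker. Its accuracy is $V(\sigma^*)$, and its total expected reward is at most $(1-\varepsilon)P+\varepsilon N\bar c/\theta$.*

The upper bounds of Theorems 2 and 3 therefore hold without trusted data, up to an arbitrarily small loss. The realized rewards grow as $1/\varepsilon$.

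## VII. Conclusion and Future Work

For conditionally independent, risk-neutral workers with private quality and cost, the worst-case price of socially optimal crowdsourcing is bounded in terms of the number of labels alone. It is $\frac12\log_2K$ for one-shot assignment when $K$ is a power of two, and $\Theta(\log^2K)$ for sequential assignment.

Our mechanisms compute an optimal policy, which we do not claim can be done efficiently. Truthful behavior also need not be their only equilibrium. The leading constant in the sequential price remains open, as does the price when rewards must be nonnegative.

## Appendix

Labels with zero prior probability are discarded in the upper-bound proofs. We write $\mathrm{KL}$ for relative entropy in nats, and $\mathrm{kl}(a,b)$ for its value on Bernoulli distributions with means $a$ and $b$.

### A. Proof of Theorem 1

(a) Suppose that all workers other than $i$ behave truthfully. Then $W'_{-i}=W_{-i}$. Moreover, $E\mu(\hat x,D_0)=\Pr(\hat x=X)$, because $D_0$ is independent of $\hat x$ given $X$.

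Any strategy of worker $i$, combined with the mechanism, defines a policy in the same class for the true crowd. That policy calls $i$ when $i$ actually makes effort, and processes $i$'s data as $i$ does. Worker $i$'s expected payoff is the welfare of this policy minus $W_{-i}$. It is thus at most $W-W_{-i}$, and truthful behavior attains this nonnegative value. Adding the costs to the payoffs gives (1).

(b) Fix everything except $c_i=z$. Under truthful behavior, let $\lambda(z)$ be the probability that $i$ is called, and let $U(z)$ be its expected payoff. A worker with cost $z$ can report $z'$ and otherwise behave truthfully, so
$$U(z)\ge U(z')+(z'-z)\lambda(z').$$
The optimal welfare $W(z)$ satisfies the same inequality, since the policy chosen at $z'$ is feasible at $z$. Both functions are therefore convex with subgradient $-\lambda$, and they differ by a constant. For $z>1$ we have $W(z)=W_{-i}$, and $U(z)\ge0$ by IR. Hence $U(c_i)\ge W-W_{-i}$. ∎

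### B. Proof of Lemma 1

Let $\gamma=1/(2\ln2)$ and $s=2\gamma-1$, so that $0.44<s<0.45$. Define
$$h(a)=\begin{cases}a,&0\le a\le\frac12,\\ 1-\gamma+sa,&\frac12\le a\le1.\end{cases}$$
This function is continuous and increasing, and $h(1)=\gamma$.

**Lemma 2:** *For $a\in(0,1]$ and $b\in(0,1)$,*
$$F(a,b):=(\gamma-h(a))\,\mathrm{kl}(a,b)+h(a)\ln\frac ab-h(b)\Big(\frac ab-1\Big)\ge0.$$

*Proof:* *Case 1: $a,b\le\frac12$.* Here $F\ge a\ln(a/b)-a+b\ge0$.

*Case 2: $a\ge\frac12=b$.* Put $a=(1+x)/2$. Pinsker's inequality gives $\mathrm{kl}(a,\frac12)\ge x^2/2$, so
$$2F\ge\psi(x):=\tfrac s2(1-x)x^2+(1+sx)\ln(1+x)-x.$$
We have $\psi(0)=\psi'(0)=\psi(1)=0$. On $[0,1]$,
$$\psi'''(x)=-3s-\frac s{(1+x)^2}+\frac{2(1-s)}{(1+x)^3}\le2-5s<0.$$
Thus $\psi'$ is concave and vanishes at 0, so it is first nonnegative and then nonpositive. It follows that $\psi\ge0$ on $[0,1]$.

*Case 3: $a\ge\frac12>b$.* Here
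$$\partial_bF=(\gamma-h(a))\frac{b-a}{b(1-b)}-\frac{h(a)}b+1\le0.$$
Hence $F(a,b)\ge F(a,\frac12)\ge0$.

In the remaining cases $b>\frac12$, and
$$b\,\partial_bF=(b-a)\Big[\frac{\gamma-h(a)}{1-b}+s\Big]+\frac{a\,h(b)}b-h(a).\tag{2}$$

*Case 4: $a<\frac12<b$.* The bracket in (2) is at least $2s$. The last two terms sum to
$$-\tfrac ab(1-s)(b-\tfrac12)\ge-(1-s)(b-a).$$
So (2) is at least $(3s-1)(b-a)>0$, and $F(a,b)\ge F(a,\frac12)\ge0$.

*Case 5: $a\ge\frac12$ and $b>\frac12$.* Now (2) equals $(b-a)\beta(b)$, where
$$\beta(b)=\frac{s(1-a)}{1-b}+s-\frac{1-\gamma}b$$
is increasing in $b$. Also $F(a,a)=0$, understood as a limit when $a=1$.

For $b\ge a$, we have $\beta(b)\ge2s-2(1-\gamma)>0$, so $F\ge0$. On $[\frac12,a]$, the derivative $\partial_bF$ is first nonnegative and then nonpositive. The minimum is therefore at an endpoint, where $F\ge0$. ∎

**Lemma 3:** *Let $p,p'$ be distributions on the labels such that $p_x>0$ implies $p'_x>0$. Let $k$ maximize $p$ and $l$ maximize $p'$, and put $a=p_k$ and $b=p'_l$. Then*
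$$a-p_l+h(b)\Big(\frac{p_l}b-1\Big)\le(\gamma-h(a))\,\mathrm{KL}(p\|p')+h(a)\ln\frac a{p'_k}.\tag{3}$$

*Proof:* If $b=1$, both sides vanish. Otherwise, $\mathrm{KL}(p\|p')\ge\mathrm{kl}(a,p'_k)$. By Lemma 2, the right side of (3) is then at least $h(p'_k)(a/p'_k-1)$. If $k=l$, this is the left side.

If $k\ne l$, then $p'_k\le\min(b,\frac12)$ and $p_l\le\frac12$. The lower bound just obtained equals $a-p'_k$. For $b\le\frac12$, the left side is $a-b\le a-p'_k$. For $b>\frac12$, we have $h(b)\ge\frac12$ and $1-p_l/b\ge1-2p_l\ge0$. The left side is then at most $a-\frac12\le a-p'_k$. ∎

We now prove Lemma 1. Let $p$ be the posterior given $D_S$, and let $p^i$ be the posterior given $D_{S\setminus\{i\}}$. Apply (3) with $p'=p^i$, choosing $k$ as a function of $p$ and $l$ as a function of $p^i$.

Since $E[p_l\mid D_{S\setminus\{i\}}]=b$, the left side has expectation $Ea-Eb=\Delta_i$. The right side equals $\gamma\,\mathrm{KL}(p\|p^i)+h(a)T_i$, where
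$$T_i=\ln\frac{p_k}{p^i_k}-\mathrm{KL}(p\|p^i)=\sum_{x:p_x>0}p_x\ln\frac{Q_i(D_i\mid k)}{Q_i(D_i\mid x)}.$$
By conditional independence and Bayes' rule,
$$\sum_{i\in S}T_i=\ln\frac{p_k}{\pi_k}-\mathrm{KL}(p\|\pi).$$

Conditional independence also gives $I(X;D_i\mid D_A)=H(D_i\mid D_A)-H(D_i\mid X)$ for $i\notin A$. This decreases as $A$ grows. By the chain rule,
$$\sum_{i\in S}E\,\mathrm{KL}(p\|p^i)=\sum_{i\in S}I(X;D_i\mid D_{S\setminus\{i\}})\le I(X;D_S)=E\,\mathrm{KL}(p\|\pi).$$
Summing (3) over $i$, we obtain
$$\sum_{i\in S}\Delta_i\le E\Big[(\gamma-h(a))\,\mathrm{KL}(p\|\pi)+h(a)\ln\frac{p_k}{\pi_k}\Big].$$
Both $\mathrm{KL}(p\|\pi)$ and $\ln(p_k/\pi_k)$ are at most $\ln\sum_xp_x/\pi_x$. Their coefficients are nonnegative and sum to $\gamma$. Since $Ep_x=\pi_x$, Jensen's inequality bounds the right side by $\gamma\ln K=\frac12\log_2K$. ∎

### C. Proof of Theorem 2

Let $\sigma^*$ call the set $S$. For $i\notin S$, we have $W=W_{-i}$. For $i\in S$, calling $S\setminus\{i\}$ shows that $c_i+W-W_{-i}\le\Delta_i$. So $P\le\frac12\log_2K$ by (1) and Lemma 1.

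For the lower bound, let $m=\lfloor\log_2K\rfloor$, and let $X$ be uniform on $2^m$ labels identified with $\{0,1\}^m$. Worker $i\le m$ observes bit $i$ at no cost. Then $W=1$ and $W_{-i}=\frac12$. By Theorem 1(b), every truthful, IR, and SO mechanism pays at least $m/2$. ∎

### D. Proof of Theorem 3

View $\sigma^*$ as a decision tree. Let $\kappa_t$ be the cost of its $t$th call, with $\kappa_t=0$ after it stops. This cost is determined by the first $t-1$ answers. Let $Y=\mathbf 1_{\hat x=X}$.

*Step 1: The remaining cost has an exponential tail.* At every node of positive probability, the continuation is optimal, and stopping has nonnegative welfare. So the conditional expectation of the remaining cost $Z$ is at most 1.

We use Khas'minskii's moment argument [18]. Summing over the remaining calls,
$$Z^j\le j!\sum_{t_1\le\dots\le t_j}\kappa_{t_1}\cdots\kappa_{t_j}.$$
Condition on the answers before call $t_{j-1}$, sum over $t_j$, and repeat. This gives $EZ^j\le j!$. Hence, conditionally on any such node,
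$$EZ^2\le2,\qquad Ee^{Z/2}\le2,\qquad\Pr(Z>y)\le2e^{-y/2}.\tag{4}$$

*Step 2: A policy without worker $i$.* Consider a node $v$ of positive probability at which $\sigma^*$ calls $i$. Let $p$ be the posterior at $v$, and let $\nu(d)=\sum_xp_xQ_i(d\mid x)$. For $\nu(d)>0$, let $p^d$ be the posterior after answer $d$, and define
$$B(d)=\{x:p^d_x<p_x/2\},\qquad\delta=\sum_{x\in B(d)}p_x,\qquad y=2\ln(1/\delta).$$

The new policy follows $\sigma^*$ until it reaches such a node. There it draws $d$ from $\nu$ instead of calling $i$, and follows the branch for $d$. It stops with an arbitrary estimate before any call that would raise its cost since $v$ above $y$. If $\delta=0$, it never stops early.

Let $g_x$ be the expected value, given $X=x$, of $Y$ minus the remaining cost in the original branch. Let $\hat g_x$ be the same quantity for the truncated branch. Then
$$g_x\le1,\qquad\hat g_x\ge-y,\qquad g_x-\hat g_x\le\Pr(Z>y\mid X=x).$$
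The branch starts from the belief $p^d$ under $\sigma^*$, and from $p$ under the new policy. The new policy also saves $c_i$. Summing over workers in (1) therefore gives
$$P\le\sum_v\Pr(v)\sum_d\nu(d)\sum_x(p^d_xg_x-p_x\hat g_x).\tag{5}$$

The labels in $B(d)$ contribute at most $\delta(\frac12+y)$ to the inner sum. For the other labels, $p_x\le2p^d_x$, so (4) gives
$$\sum_{x\notin B(d)}p_x(g_x-\hat g_x)\le4e^{-y/2}=4\delta.$$
The inner sum in (5) is thus at most
$$\sum_{x\notin B(d)}(p^d_x-p_x)g_x+\delta\Big(\tfrac92+2\ln\frac1\delta\Big).\tag{6}$$

*Step 3: Summing the first term of (6).* All expectations are now under the true execution of $\sigma^*$. Let $p(t)$ be the posterior after $t$ calls, and let $B_t,\delta_t$ be the values of $B(d),\delta$ at call $t$. Put
$$\xi_t=\Big(1-\frac{p_X(t-1)}{p_X(t)}\Big)\mathbf 1_{X\notin B_t}.$$
After stopping, $B_t$ is empty and $\xi_t=\delta_t=0$. The first term of (6) contributes
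$$E\sum_t\xi_t\Big(Y-\sum_{t'>t}\kappa_{t'}\Big)\tag{7}$$
to (5).

Let $\mathcal G_t$ be generated by $X$ and the first $t$ answers, and let $m_t=E[\xi_t\mid\mathcal G_{t-1}]$. If call $t$ goes to worker $i$, then
$$m_t=\sum_{d:X\notin B(d)}[Q_i(d\mid X)-\nu(d)]=\sum_{d:X\in B(d)}[\nu(d)-Q_i(d\mid X)].$$
So $m_t\ge0$ and $Em_t\le E\delta_t$. Replacing $\xi_t$ by $m_t$ in (7) therefore gives at most $E\sum_t\delta_t$.

The differences $\xi_t-m_t$ are martingale differences, and $\sum_{t'\le t}\kappa_{t'}$ is $\mathcal G_{t-1}$-measurable. Writing $Z$ for the total cost, the rest of (7) equals
$$E\Big[(Y-Z)\sum_t(\xi_t-m_t)\Big]\le\sqrt3\,\Big(\sum_tE\xi_t^2\Big)^{1/2}.$$
Here we used Cauchy–Schwarz and $E(Y-Z)^2\le1+EZ^2\le3$.

For $a,b>0$,
$$a\ln(a/b)-a+b\ge\frac{(a-b)^2}{2\max(a,b)}.$$
Since $p_x\le2p^d_x$ outside $B(d)$, this gives $E\xi_t^2\le4E\,\mathrm{KL}(p(t)\|p(t-1))$. The expected divergences sum to at most $H(X)\le\ln K$.

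Combining these bounds, and using $\delta_t\ge p_x(t-1)$ for $x\in B_t$, we obtain
$$P\le\sqrt{12\ln K}+E\sum_t\sum_{x\in B_t}p_x(t-1)\Big(6+2\ln\frac1{p_x(t-1)}\Big).\tag{8}$$

*Step 4: A potential for large drops in the posterior.* Let $\Phi(z)=z[\ln^2(1/z)+8\ln(1/z)]$, with $\Phi(0)=0$. This function is nonnegative and concave on $[0,1]$, because
$$-\Phi''(z)=\frac{6+2\ln(1/z)}z.$$
For $b>0$, the gap $\Phi(b)+\Phi'(b)(a-b)-\Phi(a)$ is therefore nonnegative. If $a\le b/2$, the gap is at least
$$\int_{b/2}^b\Big(z-\frac b2\Big)\frac{6+2\ln(1/b)}z\,dz=\frac{1-\ln2}2\;b\Big(6+2\ln\frac1b\Big).$$

Apply this with $b=p_x(t-1)$ and $a=p_x(t)$, ignoring labels whose posterior is already zero. Posteriors are martingales, so the linear terms have mean zero. The expected gaps telescope to at most
$$\sum_x\Phi(\pi_x)\le K\Phi(1/K)=\ln^2K+8\ln K.$$
By (8), for $K\ge2$,
$$P\le\sqrt{12\ln K}+\frac2{1-\ln2}(\ln^2K+8\ln K)\le7\ln^2K+57\ln K.\qquad∎$$

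### E. Proof of Theorem 4

Let $R=3^m$, $\rho=1/R$, and $n=mR$, so that $K\ge R^8$. Write $[R]=\{1,\dots,R\}$. Put $u_0=1$ and $u_t=\frac32\,3^{-t}$ for $1\le t\le m$.

*Step 1: The crowd.* Call each $w\in[R]^n$ a *key*. Give each label $x$ a vector $f(x)\in[R]^n$ and, for each key $w$, a number $z_w(x)\in\{1,\dots,m,\infty\}$. There are two kinds of workers.

- *Screener* $i\le n$ has cost 0. Its data are uniform on $[R]\setminus\{f_i(X)\}$.
- *Searcher* $(w,j)$, for $1\le j\le m$, has cost $\frac14$. It *covers* $x$ if $z_w(x)=j$ and $f_k(x)\ne w_k$ for all $k$. Its data are $X$ itself if it covers $X$, and a blank otherwise.

The screeners use independent noise, so all data are independent given $X$.

*Step 2: Choosing the labels.* Draw all the $f(x)$ and $z_w(x)$ independently, with $f(x)$ uniform and $\Pr(z_w(x)>t)=u_t$. Note that $\Pr(z_w(x)=j)$ is decreasing over $j=1,\dots,m$.

Let $I$ consist of all screeners or all but one, and let $d\in[R]^I$. A label is *consistent* with $d$ if $f_k(x)\ne d_k$ for all $k\in I$. For large $m$, this event has probability
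$$a_I=(1-\rho)^{|I|}\ge e^{-mR/(R-1)}\ge\rho.$$

Let $L$ be a list of at most $m$ distinct searchers. Let $q(d,L)$ be the probability that a random label is not covered by $L$, given that it is consistent with $d$. Let $M(d,L)$ be the number of consistent, uncovered labels, divided by $Ka_I$. By Hoeffding's inequality,
$$|M(d,L)-q(d,L)|\le\rho^2\tag{9}$$
fails with probability at most $2e^{-2K\rho^6}\le2e^{-2R^2}$. The number of triples $(I,d,L)$ is at most
$$(n+1)R^n(mR^n+1)^m=e^{O(m^3R)}.$$
For large $m$, we can therefore fix the labels so that (9) holds for all triples.

In the resulting crowd, $\Pr(X=x,D_I=d)=R^{-|I|}/(Ka_I)$ for each consistent pair. Thus the probability that $D_I=d$ and $L$ does not cover $X$ is $R^{-|I|}M(d,L)$.

*Step 3: Welfare with all workers.* Call all screeners and obtain $d$. Then call $(d,1),\dots,(d,m)$ in order until one reveals $X$. The first $t$ of these searchers have $q=u_t$. Put $\Lambda=\frac14\sum_{t<m}u_t$. By (9), and since $u_m=\frac32\rho$,
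$$1-W\le\Lambda+\tfrac32\rho+(m+1)\rho^2.\tag{10}$$

*Step 4: Welfare without screener $i$.* Let $I$ omit $i$. We claim that every list $L$ of $t$ distinct searchers, $1\le t\le m$, satisfies
$$q(d,L)\ge b_t:=u_t+\rho/2.\tag{11}$$

Suppose first that all searchers in $L$ have the same key $w$. A consistent random label has $f_i(x)=w_i$ with probability $\rho$, independently of $z_w(x)$, and it is then uncovered. So
$$q\ge\rho+(1-\rho)u_t\ge u_t+\rho/2.$$
Suppose instead that $L$ uses at least two keys, with $t_w\ge1$ searchers for each key $w$ used. Independence of the $z_w(x)$ gives
$$q\ge\prod_wu_{t_w}\ge\tfrac32u_t\ge u_t+\rho/2.$$
This proves (11). Set $b_0=1$.

We may take an optimal policy without $i$ to be deterministic, to call the other screeners first, and to stop when $X$ is revealed. Given their data $d$, it consists of a list of $T$ searchers and a final guess. Let $L_t$ be the first $t$ searchers in the list. The quantity $1-W_{-i}$ is the expected cost plus the error probability. We bound it by averaging uniformly over $d\in[R]^I$.

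If $T\ge m$, the cost alone contributes at least
$$\tfrac14\sum_{t<m}M(d,L_t)\ge\tfrac14\sum_{t<m}b_t-m\rho^2.$$

If $T<m$, the final guess is right for at most one uncovered label. The contribution is then at least
$$\tfrac14\sum_{t<T}M(d,L_t)+M(d,L_T)-\frac1{Ka_I}\ge\tfrac14\sum_{t<T}b_t+u_T-(m+2)\rho^2.$$
Since $b_t\le\frac32u_t$ and $\sum_{t=T}^{m-1}u_t\le\frac74u_T$, we have $u_T\ge\frac14\sum_{t=T}^{m-1}b_t$.

Both cases therefore give
$$1-W_{-i}\ge\Lambda+\frac{(m-1)\rho}8-(m+2)\rho^2.\tag{12}$$

*Step 5: Total rent.* For large $m$, $(2m+3)\rho\le\frac12$. Subtracting (10) from (12) gives
$$W-W_{-i}\ge\rho(m-17)/8.$$
There are $n=m/\rho$ screeners. By Theorem 1(b), their expected rewards sum to at least $m(m-17)/8$. By IR, every other worker's expected reward is nonnegative. ∎

### F. Proof of Proposition 1

Each worker's payoff is $\alpha$ times its payoff in the team mechanism for a crowd with costs $c_i/\alpha$. Truthfulness and IR follow from Theorem 1, and the total expected reward is at most $\alpha\bar\Pi$. The chosen policy $\sigma_\alpha$ maximizes $V-C/\alpha$. Hence $V(\sigma_\alpha)\ge V(\sigma)-C(\sigma)/\alpha$ for every $\sigma$. ∎

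### G. Proof of Proposition 2

Suppose that $X=x$, worker $i$ answers $d$ if it is called, and the other workers follow their reported channels. Let $\Gamma_i(d,x)$ be the resulting expected value, under $\sigma^*$, of $\mathbf 1_{\hat x=X}$ minus the reported costs of the other called workers. Let $p_i^d$ be the posterior after $d$ under worker $i$'s reported channel.

With probability $1-\varepsilon$, run $\sigma^*$ and pay nothing. Otherwise, call all workers and use their data to compute the estimate that $\sigma^*$ would make. The choice between these two branches is hidden. In the second branch, pay worker $i$ a function of its answer $d$ and the answer of a fixed worker $j\ne i$. Choose this function so that, under $j$'s reported channel, its expectation given $X=x$ is
$$\frac{1-\varepsilon}\varepsilon\,[\Gamma_i(d,x)-W'_{-i}]+\frac{\bar c}\theta\,\mathrm{sc}(p_i^d,x).$$
Such a function exists because that channel has rank $K$.

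Suppose that the other workers behave truthfully. Worker $i$ chooses a report, an effort $e\in\{0,1\}$ to make if called, and a rule producing its answer $D_i'$. Given $X$, this answer is independent of the other workers' data. Let $\lambda$ be the probability that $\sigma^*$ calls $i$. Worker $i$'s expected payoff is
$$(1-\varepsilon)\big[E\Gamma_i(D_i',X)-c_ie\lambda-W_{-i}\big]+\varepsilon\Big[\frac{\bar c}\theta E\,\mathrm{sc}(p_i^{D_i'},X)-c_ie\Big].$$

The first bracket is the welfare of a feasible policy minus $W_{-i}$. It is maximized by truthful behavior, as in Theorem 1. So is the second bracket, because the quadratic score is proper and effort raises the best expected bonus by at least $\bar c\ge c_i$. Both maxima are nonnegative, which proves truthfulness and IR.

Under truthful behavior, $\sum_i(E\Gamma_i-W_{-i})=P$. Since $\mathrm{sc}\le1$, the bound on the total reward follows. ∎
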